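\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Sym}{\mathbb{S}^{n}}
\newcommand{\PSD}{\mathbb{S}^{n}_{+}}
\newcommand{\PD}{\mathbb{S}^{n}_{++}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uz}{u_{\mathrm{zero}}}
\newcommand{\nueff}{\nu_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Self-Concordance of the Perturbed $q$-Tsallis Barrier\\
via Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

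\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the self-concordance theorem of Monteiro and
da~Silva for the perturbed $q$-Tsallis barrier
$-\log\det X+\frac{\eta}{q-1}[\tr(X^{1-q})-n]$. For $q>1$ and $\eta>0$,
this function is self-concordant on the positive definite cone exactly
when $q\leq2$.

The main step is one application of Rolle's theorem. It shows that
$\tr g(X)$ inherits self-concordance from a scalar function $g$ with
$g''>0$, with no loss in the constant and with no use of matrix
monotonicity. All three regimes of the theorem are then read off from the
sign of a quadratic polynomial.

The proof yields slightly more than the original statement. The local
condition for $q>2$ is necessary and sufficient for the full matrix
inequality, and the $O(n)$ bound on the local barrier parameter is
established in every direction.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 90C22, 90C25, 90C51, 15A16

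\section{Introduction}\label{sec:intro}

A barrier method for the semidefinite program
\begin{equation}\label{eq:sdp}
  \min_{X\in\Sym}\ \langle C,X\rangle
  \quad\text{s.t.}\quad \mathcal{A}(X)=b,\quad X\succeq0
\end{equation}
applies Newton's method to $\tau\langle C,X\rangle+\phi(X)$ for increasing
values of $\tau$. The analysis of Nesterov and Nemirovski \cite{NN}
requires $\phi$ to be self-concordant. For $\phi(X)=-\log\det X$, this
property is the inequality
\begin{equation}\label{eq:cube}
  |\tr(B^{3})|\leq\bigl(\tr(B^{2})\bigr)^{3/2}\qquad(B\in\Sym),
\end{equation}
which holds because each eigenvalue of $B$ has modulus at most
$(\tr(B^{2}))^{1/2}$.

\subsection{Motivation}

For other functions of the form $\tr g(X)$, directions that commute with
$X$ are easy to handle, since they involve only $g''$ and $g'''$. The
difficulty lies in the remaining directions, where the third derivative
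couples the eigenvalues three at a time. We show that a mean value theorem
reduces these directions, too, to \eqref{eq:cube}.

\subsection{The perturbed $q$-Tsallis barrier}

To make the central path less sensitive along small eigenvalues, Monteiro
and da~Silva \cite{MS} proposed the functions
\begin{equation}\label{eq:barrier}
  \boxed{\;\phi_{q,\eta}(X)
  =-\log\det X+\frac{\eta}{q-1}\bigl[\tr(X^{1-q})-n\bigr]\;}
  \qquad(q>1,\ \eta\geq0).
\end{equation}
Their main theorem \cite[Thm.~5.1]{MS} asserts self-concordance for
$q\leq2$, its failure for $q>2$ and $\eta>0$, a local scalar substitute for
$q>2$, and a barrier parameter $O(n)$ on compact sets.

\subsection{Contributions}

\paragraph{(C1) An elementary reduction.}
Lemma~\ref{lem:mvt} is a mean value theorem for the self-concordance ratio
$|g'''|/(2(g'')^{3/2})$. Together with \eqref{eq:cube}, it carries any bound
on this ratio from $g$ to $\tr g(X)$ (Proposition~\ref{prop:lift}).

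\paragraph{(C2) One proof for all regimes.}
The reduction does not depend on $q$ or $\eta$. It proves the theorem of
\cite{MS} in the slightly stronger form of Theorem~\ref{thm:main}, where
the local statement concerns the matrix inequality. No result of \cite{MS}
is assumed.

\section{Related work}\label{sec:related}

\paragraph{The original argument.}
The proof in \cite[Sec.~10]{MS} analyses the scalar inequality. It passes
to matrices by stating that a rank-one direction is extremal, with
references but without an argument. The barrier parameter is computed there
for the direction $H=X$, and general directions are left open
\cite[Rem.~11.3]{MS}. Our scalar calculation is theirs: the function
$\psi$, its factorisation and the number $\uz(q)$ all come from \cite{MS}.
We use that factorisation for all three regimes.

\paragraph{Matrix monotonicity.}
Faybusovich and Tsuchiya \cite{FT} treated $\tr w(X)-\log\det X$ with $w'$
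matrix monotone, a hypothesis that fails for the Tsallis term. The shortest
complete earlier route that we know for $q\leq2$ goes through Faybusovich
and Zhou \cite{FZ}; see also \cite[Thm.~3.1]{FZ2} and the generalisations
in \cite{FS,HSF}. In that range $-\lambda^{1-q}$ is matrix monotone, and
their theorem gives, for $T(X)=\tr(X^{1-q})$,
\begin{equation}\label{eq:compat}
  |D^{3}T(X)[H,H,H]|
  \leq3\,\|X^{-1/2}HX^{-1/2}\|_{\mathrm F}\;D^{2}T(X)[H,H].
\end{equation}
Since $2\alpha^{3}+3\alpha\beta\leq2(\alpha^{2}+\beta)^{3/2}$ for
$\alpha,\beta\geq0$, part~(i) of Theorem~\ref{thm:main} follows, so that
part is implicit in their work. Written out, this route represents the
fractional power as an integral of resolvents, differentiates under the
integral, proves an operator inequality for each resolvent, and recombines
the result with the log-det term. The scalar analysis is still needed for
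$q>2$, and there the route gives no matrix statement, because
\eqref{eq:compat} is false even for $n=1$. In our proof, the classical
derivative formulas and Rolle's theorem replace all of these operator
steps, for every $q$.

\paragraph{Separable spectral functions.}
The closest predecessor of Proposition~\ref{prop:lift} is due to Pe\~na and
Sendov \cite{PS}. In partial answer to a conjecture of Tun\c{c}el, they
showed that self-concordance passes from $\sum_i g(x_i)$ to $\tr g(X)$ at
the cost of a universal factor, at most $22$, in the constant. The theorem
of \cite{MS} needs the factor $1$, which Proposition~\ref{prop:lift}
provides. Our comparison is with the statement of their theorem, and we
claim no novelty for estimating the third derivative term by term.

\paragraph{Divided differences.}
Comparing $(f')^{-1/2}$ with an affine function is a known device in the
theory of matrix monotone and matrix convex functions; see Hansen and
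Tomiyama \cite[Prop.~2.2]{HT}. Lemma~\ref{lem:mvt} combines it with the
classical method of interpolating and then applying Rolle's theorem. We do
not know an earlier source for the resulting identity.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\Sym$, $\PSD$ and $\PD$ for the real symmetric, positive
semidefinite and positive definite matrices of order $n\geq1$. The
eigenvalues of $X$ are $\lambda_{1}\geq\dots\geq\lambda_{n}$. For
$f\in C^{2}(0,\infty)$, the divided differences
\[
  f[a,b]=\frac{f(b)-f(a)}{b-a},\qquad
  f[a,b,c]=\frac{f[b,c]-f[a,b]}{c-a}
\]
are symmetric in their nodes and extend continuously to repeated nodes.
They are averages of $f'$ and of $f''/2$, respectively, over the interval
spanned by the nodes.

\subsection{Self-concordance}

\begin{definition}[Self-concordance at a point]
A convex $C^{3}$ function $F$ on $\PD$ is \emph{self-concordant at $X$} if
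\begin{equation}\label{eq:sc}
  |D^{3}F(X)[H,H,H]|\leq2\bigl(D^{2}F(X)[H,H]\bigr)^{3/2}
  \qquad\text{for all }H\in\Sym.
\end{equation}
\end{definition}

\begin{definition}[Effective barrier parameter]
For a compact set $K\subset\PD$, let $\nueff(K)$ be the least $\nu$ such
that $|DF(X)[H]|^{2}\leq\nu\,D^{2}F(X)[H,H]$ for all $X\in K$ and
$H\in\Sym$.
\end{definition}

\subsection{Spectral functions and matrix calculus}

The following identities are classical \cite{DK}. We include their proof
for completeness.

\begin{lemma}[Daleckii--Krein]\label{lem:dk}
Let $g\in C^{3}(0,\infty)$ and $f=g'$. Then $F(X)=\tr g(X)$ is $C^{3}$ on
$\PD$. If $X=Q\diag(\lambda)Q^{\top}$ with $Q$ orthogonal, and
$Q^{\top}HQ=(h_{ij})$, then
\begin{align}
  DF(X)[H]&=\sum_{i}f(\lambda_{i})\,h_{ii},\label{eq:d1}\\
  D^{2}F(X)[H,H]&=\sum_{i,j}f[\lambda_{i},\lambda_{j}]\,h_{ij}^{2},
  \label{eq:d2}\\
  D^{3}F(X)[H,H,H]&=2\sum_{i,j,k}f[\lambda_{i},\lambda_{j},\lambda_{k}]\,
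  h_{ij}h_{jk}h_{ki}.\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
We may take $Q=I$. Suppose first that $f(\lambda)=\lambda^{m}$. Then
$f[a,b]$ and $f[a,b,c]$ are the sums of all monomials in their nodes of
degree $m-1$ and $m-2$, respectively. Multiplying out $(X+sH)^{m}$
therefore gives
\[
  f(X+sH)_{ik}=f(\lambda_{i})\delta_{ik}+s\,f[\lambda_{i},\lambda_{k}]h_{ik}
  +s^{2}\sum_{j}f[\lambda_{i},\lambda_{j},\lambda_{k}]h_{ij}h_{jk}+O(s^{3}).
\]
Substituting this into $\frac{d}{ds}F(X+sH)=\tr\bigl(f(X+sH)H\bigr)$ proves
the formulas, and linearity extends them to all polynomials. In general,
approximate $g$ by polynomials in the $C^{3}$ norm on compact intervals.
The trace functions and the three right-hand sides converge locally
uniformly in $(X,H)$, so the statement passes to the limit.
\end{proof}

\section{The perturbed $q$-Tsallis barrier}\label{sec:barrier}

We have $\phi_{q,\eta}(X)=\tr g(X)$ for
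$g(\lambda)=-\log\lambda+\frac{\eta}{q-1}(\lambda^{1-q}-1)$. In terms of
$u=\eta\lambda^{1-q}\geq0$,
\begin{equation}\label{eq:derivs}
  -\lambda g'(\lambda)=1+u,\qquad
  \lambda^{2}g''(\lambda)=1+qu,\qquad
  -\lambda^{3}g'''(\lambda)=2+q(q+1)u.
\end{equation}

\begin{proposition}[Convexity and boundary behaviour]\label{prop:basic}
Let $q>1$ and $\eta\geq0$. The Hessian of $\phi_{q,\eta}$ is positive
definite on $\PD$, and $\phi_{q,\eta}(X)\to+\infty$ when $X$ tends to a
point of $\partial\PSD$.
\end{proposition}

\begin{proof}
Since $g''>0$, every coefficient in \eqref{eq:d2} is positive. When $X$
tends to a boundary point, $\lambda_{n}\to0$ and $\lambda_{1}$ stays below
some $L$. As $g$ is decreasing,
$\phi_{q,\eta}(X)\geq g(\lambda_{n})+(n-1)g(L)\to+\infty$.
\end{proof}

\section{Self-concordance theorem}\label{sec:theorem}

Following \cite{MS}, for $q>1$ and $u\geq0$ put
\[
  \psi(u)=2(1+qu)^{3/2}-2-q(q+1)u,\qquad
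  \uz(q)=\frac{\bigl[q-1+\sqrt{(q-1)(q+7)}\bigr]^{2}-16}{16q}.
\]
Note that $\psi(0)=0$ and $\psi'(0)=q(2-q)$.

\begin{theorem}[Self-concordance of $\phi_{q,\eta}$]\label{thm:main}
Let $q>1$ and $\eta\geq0$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item \textbf{Unconditional regime.} If $q\leq2$, then $\phi_{q,\eta}$ is
self-concordant at every $X\in\PD$, and it tends to $+\infty$ at
$\partial\PSD$.
\item \textbf{Global obstruction.} If $q>2$, then $\uz(q)$ is the unique
positive zero of $\psi$, and $\psi<0$ on $(0,\uz(q))$. For each $\eta>0$,
self-concordance fails at every $X\in\PD$ with
$\uz(q)\,\lambda_{1}^{q-1}>\eta$.
\item \textbf{Local condition.} If $q>2$, $\Lambda>0$ and
$\eta\geq\uz(q)\,\Lambda^{q-1}$, then $|g'''|\leq2(g'')^{3/2}$ on
$(0,\Lambda]$, and $\phi_{q,\eta}$ is self-concordant at every $X\in\PD$
with $\lambda_{1}\leq\Lambda$.
\end{enumerate}
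In all cases, if $K\subset\PD$ is compact and $\lambda_{n}\geq\delta>0$ on
$K$, then
\begin{equation}\label{eq:nu}
  \nueff(K)\leq(1+\eta\delta^{1-q})\,n.
\end{equation}
\end{theorem}

\begin{remark}[Sharpness]
For $q>2$ and $\eta>0$, parts (ii) and (iii) together say that
\eqref{eq:sc} holds at $X$ if and only if
$\lambda_{1}\leq(\eta/\uz(q))^{1/(q-1)}$.
\end{remark}

\subsection{Proof strategy}

Put $B_{ij}=\sqrt{f[\lambda_{i},\lambda_{j}]}\,|h_{ij}|$, so that
\eqref{eq:d2} equals $\tr(B^{2})$. To bound \eqref{eq:d3} by $2\tr(B^{3})$
and finish with \eqref{eq:cube}, it suffices to know that
\[
  \frac{|f[a,b,c]|}{\sqrt{f[a,b]\,f[b,c]\,f[c,a]}}\leq1.
\]
For $a=b=c$, the left-hand side is the scalar ratio
$|g'''|/(2(g'')^{3/2})$. We show that for arbitrary nodes it equals the
same ratio at an intermediate point. The proof of (i)--(iii) is in
Section~\ref{sec:proof}. The bound \eqref{eq:nu} and the resulting
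iteration count are in Section~\ref{sec:nu}.

\section{Conclusion and outlook}\label{sec:conclusion}

The threshold $q=2$ and the local threshold $\uz(q)$ are determined by the
case $n=1$, because passing from $g$ to $\tr g(X)$ leaves the
self-concordance constant unchanged. Any other candidate barrier
$\tr g(X)$ with $g''>0$ can be tested by the same one-variable calculation.
The argument does not address non-separable spectral functions.

\section{Proof details for Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Reduction to a scalar inequality}

In this subsection $g\in C^{3}(0,\infty)$ is any function with $g''>0$, and
\[
  f=g',\qquad F(X)=\tr g(X),\qquad
  R=\frac{|g'''|}{2(g'')^{3/2}}=\Bigl|\bigl((g'')^{-1/2}\bigr)'\Bigr|.
\]
All first divided differences of $f$ are positive.

\begin{lemma}[Mean value theorem for $R$]\label{lem:mvt}
For $0<a\leq b\leq c$ there is $\xi\in[a,c]$ such that
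\[
  |f[a,b,c]|=R(\xi)\sqrt{f[a,b]\,f[b,c]\,f[c,a]}.
\]
\end{lemma}

\begin{proof}
By continuity and compactness we may assume $a<b<c$. Call the square root
$P$, and let $r$ be the affine function with
\[
  r(a)=\frac{f[b,c]}{P},\qquad r(c)=\frac{f[a,b]}{P}.
\]
It is positive on $[a,c]$, its slope is $-f[a,b,c]/P$, and
\[
  r(b)=\frac{(c-b)f[b,c]+(b-a)f[a,b]}{(c-a)P}=\frac{f[c,a]}{P}.
\]
Hence
\[
  \int_{a}^{b}\frac{dx}{r(x)^{2}}=\frac{b-a}{r(a)r(b)}=(b-a)f[a,b]
  =\int_{a}^{b}g''(x)\,dx,
\]
and likewise on $[b,c]$. So $(g'')^{-1/2}$ and $r$ agree at some point of
$(a,b)$ and at some point of $(b,c)$. By Rolle's theorem their derivatives
agree at a point $\xi$ in between, and there $R(\xi)=|f[a,b,c]|/P$.
\end{proof}

\begin{proposition}[From scalars to matrices]\label{prop:lift}
Let $X\in\PD$, and suppose that $R\leq M$ on $[\lambda_{n},\lambda_{1}]$.
Then, for all $H\in\Sym$,
\[
  |D^{3}F(X)[H,H,H]|\leq2M\bigl(D^{2}F(X)[H,H]\bigr)^{3/2}.
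\]
\end{proposition}

\begin{proof}
Define $B\in\Sym$ by $B_{ij}=\sqrt{f[\lambda_{i},\lambda_{j}]}\,|h_{ij}|$.
By \eqref{eq:d2}, $D^{2}F(X)[H,H]=\tr(B^{2})$. By \eqref{eq:d3},
Lemma~\ref{lem:mvt} and \eqref{eq:cube},
\[
  |D^{3}F(X)[H,H,H]|\leq2M\sum_{i,j,k}B_{ij}B_{jk}B_{ki}
  =2M\tr(B^{3})\leq2M\bigl(\tr(B^{2})\bigr)^{3/2}.\qedhere
\]
\end{proof}

\subsection{The scalar inequality and the threshold $q=2$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(iii)]
Take $g$ as in Section~\ref{sec:barrier}. By \eqref{eq:derivs},
$R(\lambda)\leq1$ if and only if $\psi(u)\geq0$, where
$u=\eta\lambda^{1-q}$. With $t=\sqrt{1+qu}$,
\[
  \psi(u)=(t-1)\,p(t),\qquad p(t)=2t^{2}-(q-1)(t+1).
\]
The quadratic $p$ has one negative root and the positive root
$t_{0}=\frac14\bigl[q-1+\sqrt{(q-1)(q+7)}\bigr]$, and
$\uz(q)=(t_{0}^{2}-1)/q$. Thus, for $u>0$, $\psi(u)$ has the sign of
$u-\uz(q)$. Since $p(1)=2(2-q)$, the number $\uz(q)$ has the sign of $q-2$.
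This proves the assertions about $\psi$.

\emph{Part (i).} Here $\uz(q)\leq0$, so $\psi\geq0$ on $[0,\infty)$ and
$R\leq1$ everywhere. Apply Proposition~\ref{prop:lift} with $M=1$. The
boundary behaviour is Proposition~\ref{prop:basic}.

\emph{Part (ii).} Here $0<\eta\lambda_{1}^{1-q}<\uz(q)$, so
$R(\lambda_{1})>1$. If $v$ is a unit eigenvector of $X$ for $\lambda_{1}$,
then $\phi_{q,\eta}(X+svv^{\top})=g(\lambda_{1}+s)+\text{const}$. Hence
\eqref{eq:sc} fails for $H=vv^{\top}$.

\emph{Part (iii).} For $\lambda\leq\Lambda$ we have
$u\geq\eta\Lambda^{1-q}\geq\uz(q)$, so $R\leq1$ on $(0,\Lambda]$. Apply
Proposition~\ref{prop:lift} with $M=1$.
\end{proof}

\section{Effective barrier parameter on compact subsets}\label{sec:nu}

\begin{proof}[Proof of \eqref{eq:nu}]
Let $X\in K$ and $u_{i}=\eta\lambda_{i}^{1-q}$. By \eqref{eq:d1} and the
Cauchy--Schwarz inequality,
\[
  |D\phi_{q,\eta}(X)[H]|^{2}
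  \leq\Bigl(\sum_{i}\frac{g'(\lambda_{i})^{2}}{g''(\lambda_{i})}\Bigr)
  \Bigl(\sum_{i}g''(\lambda_{i})\,h_{ii}^{2}\Bigr).
\]
The second factor is the diagonal part of \eqref{eq:d2}, so it is at most
$D^{2}\phi_{q,\eta}(X)[H,H]$. By \eqref{eq:derivs}, the first factor is
\[
  \sum_{i}\frac{(1+u_{i})^{2}}{1+qu_{i}}\leq\sum_{i}(1+u_{i})
  \leq(1+\eta\delta^{1-q})\,n.\qedhere
\]
\end{proof}

\begin{remark}[Iteration complexity]
The usual short-step count follows, under the assumption made in \cite{MS}
that the iterates stay in $K$. Suppose that we are in case (i), or in case
(iii) with $\lambda_{1}\leq\Lambda$ on $K$. Put
$\nu=(1+\eta\delta^{1-q})n$ and $\gamma=1/(8\sqrt{\nu})$. Let $N_{\tau}(X)$
be the Newton decrement of $\tau\langle C,\cdot\rangle+\phi_{q,\eta}$ on
the affine space $\mathcal{A}(X)=b$. If $X\in K$ and $N_{\tau}(X)\leq1/9$,
then the triangle inequality and \eqref{eq:nu} give
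\[
  N_{(1+\gamma)\tau}(X)\leq(1+\gamma)N_{\tau}(X)+\gamma\sqrt{\nu}\leq1/4.
\]
A full Newton step turns a decrement $N<1$ into one of at most
$(N/(1-N))^{2}$ \cite{NN,Ren}. This standard estimate uses \eqref{eq:sc}
only at points of the segment joining the two iterates, where
Theorem~\ref{thm:main} provides it. One step therefore restores the bound
$1/9$, and $\tau$ grows by a factor $1/\eps$ in
$O(\sqrt{\nu}\log(1/\eps))$ steps. For fixed $q$, $\eta$ and $\delta$, this
is $O(\sqrt{n}\log(1/\eps))$, as for the log-det barrier. If the iterates
approach a singular solution of \eqref{eq:sdp}, then $\delta$ must shrink
with $\eps$, and this bound is no longer uniform.
\end{remark}

\end{document}
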